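\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bP}{{\bf P}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cN}{{\cal N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Id}{{\rm Id}}
\newcommand{\step}[1]{\medskip\noindent{\sc STEP #1.}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\bf Exact Adaptation at Exponential Confidence Levels\\
in Fourier--Legendre Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the $L_2$ accuracy that can be guaranteed in nonparametric regression
outside an event of exponentially small probability. One Fourier--Legendre
estimator, which knows neither the smoothness, nor the error law, nor the
confidence level, attains the exact Gaussian minimax constant on all
Sobolev-type ellipsoids of smoothness greater than one, up to an explicit
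critical confidence level. Beyond that level no estimator adapts exactly.
\end{abstract}

Keywords: adaptive estimation, regression, minimax quantile, James--Stein
estimator, large deviations, Legendre polynomials.

{\it Mathematics Subject Classification.} 62G08 (Primary), 62C20, 60F10
(Secondary).

\section{Introduction.}

For the mean squared error, not knowing the smoothness of a regression function
costs nothing asymptotically, even in the constant. We ask whether this remains
true when the error must be controlled with probability exponentially close to
one.

In (Ostrovsky, Zelikov, 2007) a Fourier--Legendre sum $\tilde f$ with a
data-driven number of terms is studied. Let $A(n)$ be the risk of the best
non-random truncation. For errors with tail $\exp(-(t/Q)^q)$, and under a
regularity condition on the coefficients, the upper tail bound stated there in
Theorem R(q) has the form
\[
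\bP\big(\|\tilde f-f\|^2>(K+u)A(n)\big)\le
2\exp\big(-C(u\,nA(n))^{r/2}/\log\log n\big), \tag{1.1}
\]
with $r=r(q)<1$ and unspecified constants $K,C$.

In (Pinsker, 1980) the exact minimax mean squared error on ellipsoids was found.
It is attained adaptively in (Efroimovich, Pinsker, 1984), (Golubev, Nussbaum,
1992) and (Cavalier, Tsybakov, 2001).

Oracle inequalities in deviation appear in (Kneip, 1994), (Birg\'e, Massart,
2001), (Bellec, 2018) and (Bellec, Yang, 2019). The last two have leading
constant one and, with probability $1-e^{-z}$, a remainder of order
$\sigma^2z/n$; its coefficient is $30$ in (Bellec, 2018). For Gaussian errors
such results give the right order $u\,nA(n)$ of the exponent. But when
$z\asymp nA(n)$ the remainder is as large as the main term, and the exact
constant is lost.

Lower bounds for minimax quantiles are developed in (Ma, Verchand, Samworth,
2024), where they are matched up to constant factors, and in (Esposito, 2026).
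For a general theory of large-deviation efficiency see (Puhalskii, Spokoiny,
1998).

{\bf For a different Fourier--Legendre estimator we replace the power $r/2<1/2$
in (1.1) by any power below one. For smoothness $\beta>1$ and fixed $u$ we obtain
$K=1$ and an explicit exponent proportional to $nA(n)$, for every $q>0$ and
without the regularity condition.}

{\bf The same estimator attains the exact minimax quantile on Sobolev-type
ellipsoids up to a critical confidence level, and we prove that exact
adaptation is impossible above this level.}

We know of no earlier result of this second kind. Only regression is treated;
we make no claim about density estimation.

Several ingredients are borrowed. The estimator is the penalized blockwise Stein
rule of (Cavalier, Tsybakov, 2001), applied to clipped data, with cell integrals
as in (Gasser, M\"uller, 1979) and a difference estimate of the variance as in
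(Rice, 1984). Lemma 1 is a quantitative form of Stein's geometric picture of
shrinkage, see (Brown, Zhao, 2012). The lower bounds use a change of measure in
the manner of sphere packing (Shannon, 1959); compare (Merhav, 2018). That a
level-dependent linear scaling can attain a sphere-packing exponent is known in
coding theory, see (Swannack, Erez, Wornell, 2013). Theorem 4 uses
superefficiency in the way of (Lepski, 1990) and (Brown, Low, 1996).

\section{Problem statement. Notation. Conditions.}

{\bf R.} We observe $y_i=f(x_i)+\xi_i$, $x_i=-1+2i/n$, $i=1,\dots,n$. The errors
are independent, identically distributed and centered, with variance
$\sigma^2>0$. Throughout, for some $q,Q>0$,
\[
(Rq):\qquad \bP(|\xi_i|>t)\le2\exp(-(t/Q)^q),\quad t>0.
\]

The norm of $L_2[-1,1]$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean or
$\ell_2$ norm. Let $L_k$, $k\ge0$, be the orthonormal Legendre polynomials. For
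$f=\sum c_kL_k$ put $\rho(N)=\sum_{k>N}c_k^2$ and
\[
\ve^2=2\sigma^2/n,\qquad \theta_k=c_k/\ve,\qquad
A(n)=\min_{N\ge0}\big(\rho(N)+\ve^2(N+1)\big).
\]
The factor $2$ in $\ve^2$ is the length of the interval. Let
$I_i=(x_{i-1},x_i]$, with $x_0=-1$, and $f^\circ=\sum_{i<n}f(x_i)1_{I_i}$.

For $\beta>1/2$ let ${\cal F}(\beta,M)$ be the set of functions continuous on
$(-1,1)$ with $|f|\le M$ and $\rho(N)\le M^2(N+1)^{-2\beta}$ for all $N$. The
regularity condition used for regression in (Ostrovsky, Zelikov, 2007) is
\[
(\gamma1):\qquad \rho(N)>0\ \mbox{ for all }N,\qquad
\limsup_{N\to\infty}\rho(2N)/\rho(N)<1/2.
\]
It is assumed only where we say so.

\hd{The estimator.} Let $T=\exp\sqrt{\log n}$,
$\bar y_i=\max(-T,\min(y_i,T))$, $n'=\lfloor(n-1)/2\rfloor$, and
\[
\hat c_k=\sum_{i<n}\bar y_i\int_{I_i}L_k,\qquad
\hat\sigma^2=\frac1{2n'}\sum_{i=1}^{n'}(\bar y_{2i}-\bar y_{2i-1})^2 .
\]
Split $0,1,2,\dots$ into consecutive blocks $B_1,B_2,\dots$ of lengths
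$d_j=\lceil e^{\sqrt j}\rceil$. Write $v_{(j)}$ for the restriction of a
sequence $v$ to $B_j$. With $J=\lceil\frac14\log^2n\rceil$, define
\[
\hat f=\sum_{j\le J}
\Big(1-\frac{2\hat\sigma^2(1+3/j)^2d_j}{n\,|\hat c_{(j)}|^2}\Big)_+
\sum_{k\in B_j}\hat c_kL_k , \tag{2.1}
\]
where blocks with $\hat c_{(j)}=0$ are omitted.

\hd{The benchmark.} A {\it filter} is a non-increasing sequence
$h_k\in[0,1]$ with finitely many non-zero terms. For $0<\lambda<1$ set
\[
\varphi(h)=\frac{1-h}{\sqrt{1-\lambda h^2}},\qquad
F_\lambda(h,\theta)=\sum_k\Big(\varphi(h_k)^2\theta_k^2
-\frac1\lambda\log(1-\lambda h_k^2)\Big).
\]
The function $\varphi$ decreases strictly from $1$ to $0$ on $[0,1]$. For
independent $Y_k\sim N(\theta_k,1)$, a Gaussian integral gives
\[
\bE\exp\Big(\frac\lambda2\sum_k(h_kY_k-\theta_k)^2\Big)
=\exp\Big(\frac\lambda2F_\lambda(h,\theta)\Big). \tag{2.2}
\]
This also holds for $\lambda=1$ if all $h_k<1$. The quantity $F_\lambda$ is
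non-decreasing in $\lambda$ and tends to the mean squared error of the filter as
$\lambda\to0$.

\hd{Ellipsoids.} For $\beta>1$ let ${\cal A}(\beta,M)$ consist of the
non-decreasing sequences $a$ with $M^{-1}\le a_k/(k+1)^\beta\le M$. Let $E(a)$
be the set of continuous $f$ with $\sum a_k^2c_k^2\le1$, and put
$m=\ve^{-2/(2\beta+1)}$. The squared error guaranteed by an estimator $\tilde f$
at confidence $1-e^{-z}$, and the minimax quantile, are
\[
\cR(\tilde f,a,z)=\inf\Big\{v:\sup_{f\in E(a)}\bP(\|\tilde f-f\|^2>v)\le e^{-z}\Big\},
\qquad \cR^*(a,z)=\inf_{\tilde f}\cR(\tilde f,a,z).
\]
The estimators in the last infimum may use $a$, $z$ and the error law.

Given $a$ and $\lambda\in(0,1)$, define $h_k$, $b_k$ and $w>0$ by
\[
\varphi(h_k)=\min\Big(1,\frac{a_k}w\Big),\qquad b_k=\frac{h_k}{1-\lambda h_k},\qquad
\ve^2\sum_ka_k^2\Big(\frac{h_k^2}{1-h_k}+b_k\Big)=1. \tag{2.3}
\]
The last sum vanishes for $w\le a_0$ and then increases continuously and
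strictly to infinity, so $w$ is unique. Put
\[
R=R(\lambda,a)=\sum_kb_k,\qquad
X=X(\lambda,a)=\frac12\sum_k\big(\lambda h_kb_k+\log(1-\lambda h_k^2)\big). \tag{2.4}
\]

\hd{Example.} Take the Sobolev weights $a_k=(k+1)^\beta/\sqrt P$. Define $h(t)$
on $[0,1]$ by $\varphi(h(t))=t^\beta$. Let $b=h/(1-\lambda h)$ and
$\nu=\big(P/\int_0^1(1-h)b\,dt\big)^{1/(2\beta+1)}$. We check in Step 6 that
\[
\frac Rm\to\bar R(\lambda)=\nu\int_0^1b\,dt,\qquad
\frac Xm\to\bar X(\lambda)=\frac\nu2\int_0^1\big(\lambda hb+\log(1-\lambda h^2)\big)dt.
\tag{2.5}
\]
At $\lambda=0$ we have $h=1-t^\beta$, and $\bar R(0)$ is Pinsker's constant.

The critical value will be $\lambda=1/2$, for the following informal reason.
Stein shrinkage replaces the normalized length $r\ge1$ of a block of data by
$r-1/r$. The slope of this map is at most $2$ and approaches $2$ as
$r\downarrow1$. The first fact keeps the cost of adaptation negligible in (2.2)
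for $\lambda<1/2$. The second makes it unavoidable for $\lambda>1/2$.

\section{Formulation of the main results.}

\hd{Theorem 1.} {\it Let $\beta>1/2$, $0<\eta<1/2$ and
$0<\kappa<\min\big(\frac13,\frac{2\beta-1}{2\beta+1}\big)$. There are $C,n_0$,
depending only on $\beta,M,\eta,\kappa,\sigma,q,Q$, such that the following holds
for $n\ge n_0$ and $f\in{\cal F}(\beta,M)$. For $\eta\le\lambda\le1/2$ and
$0\le z\le n^\kappa$, with probability at least $1-e^{-z}$,
\[
\|\hat f-f\|^2\le(1+\eta)\,\ve^2\Big(\inf_hF_\lambda(h,\theta)+\frac{2z}\lambda\Big)
+C\big(\ve^2+\|f-f^\circ\|^2\big), \tag{3.1}
\]
where the infimum is over all filters. For every $z\ge1$, with probability at
least $1-e^{-z}$,
\[
\|\hat f-f\|^2\le C\big(A(n)+\|f-f^\circ\|^2+\ve^2T^7z\big). \tag{3.2}
\]
The term $\|f-f^\circ\|^2$ is at most $C\ve^2$ if $\beta>1$, and is $o(A(n))$
under $(\gamma1)$.}

\hd{Corollary 1.} {\it Let $f\in{\cal F}(\beta,M)$ be other than a polynomial.
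Assume either $\beta>1$ or $(\gamma1)$, and put $\cN=nA(n)/(2\sigma^2)$.

{\rm(a)} There is $u_0$ such that, for each $\delta\in(0,1)$, all large $n$ and
all $u\ge u_0$,
\[
\bP\big(\|\hat f-f\|^2>uA(n)\big)\le\exp\big(-(u\cN)^{1-\delta}\big).
\]

{\rm(b)} If $\beta>1$, then for each fixed $u>1$
\[
\bP\big(\|\hat f-f\|^2>uA(n)\big)\le\exp\big(-(\Phi(u)-o(1))\,\cN\big),
\]
where $\Phi(u)=(u-1-\log u)/2$ for $u\le2$ and $\Phi(u)=u/4-(\log2)/2$ for
$u\ge2$.

{\rm(c)} If $\cN/\log n\to\infty$, then $\limsup\|\hat f-f\|^2/A(n)\le1$ almost
surely.}

\hd{Theorem 2 (exact adaptation).} {\it Let $\beta>1$ and
$z=X(\lambda,a)+o(m)$. The following holds uniformly over
$a\in{\cal A}(\beta,M)$ and over $\lambda$ in compact subsets of $(0,1)$. We have
$R\asymp X\asymp m$. For Gaussian errors
\[
\cR^*(a,z)=(1+o(1))\,\ve^2R. \tag{3.3}
\]
For all errors satisfying $(Rq)$,
\[
\cR(\hat f,a,z)\le(1+o(1))\max(1,2\lambda)\,\ve^2R. \tag{3.4}
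\]
In particular, for each $c>0$, the estimator $\hat f$ attains the Gaussian minimax
quantile with constant one on all these ellipsoids and at all levels
$cm\le z\le X(1/2,a)$.}

\medskip
The upper end of this range cannot be increased.

\hd{Theorem 3 (the critical level).} {\it Let the errors be Gaussian with known
variance, and let $a$ be the Sobolev weights with $\beta>1$. For every
$\tau>\bar X(1/2)$ and $\eta>0$ there is a non-decreasing sequence $a''$, not
depending on $n$, with $\sup_k|a_k''/a_k-1|\le\eta$ and}
\[
\limsup_{n\to\infty}\ \inf_{\tilde f}\ \max\Big(
\frac{\cR(\tilde f,a,\tau m)}{\cR^*(a,\tau m)},\
\frac{\cR(\tilde f,a'',\tau m)}{\cR^*(a'',\tau m)}\Big)>1 .
\]

At still higher levels even adaptation of the rate has a price.

\hd{Theorem 4.} {\it For the errors and weights of Theorem 3 there are $c,C>0$
such that, for all sufficiently large $\tau$,
$\limsup_n\cR^*(a,\tau m)/(\ve^2m)\le2\tau+C$, while
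\[
\liminf_{n\to\infty}\frac{\cR(\tilde f,a,\tau m)}{\ve^2m}\ge
2\tau+c\,\tau^{1/2-1/(4\beta)}
\]
whenever $\|\tilde f\|^2/(\ve^2m)\to0$ in probability at $f=0$. This includes
every estimator that has the optimal rate on some smoother Sobolev ellipsoid.}

\section{Proofs.}

The positive constants $c,C$ may change from line to line, and $n$ is large. We
use Hoeffding's inequality and the following known facts.

(K1) If $g$ is $1$-Lipschitz and $Z$ is a standard Gaussian vector, then
$\bP(g(Z)>\bE g(Z)+t)\le e^{-t^2/2}$. The same holds if $g$ is also convex and $Z$
has independent coordinates in $[0,1]$ (Boucheron, Lugosi, Massart, 2013,
Theorems 5.6 and 6.10).

(K2) Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with unit variances
and $|\zeta_i|\le H$. On an enlarged probability space there are independent
standard normal $G_i$ with
\[
\bE\exp\Big(\frac cH\max_{l\le n}\Big|\sum_{i\le l}(\zeta_i-G_i)\Big|\Big)\le1+n,
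\]
where $c$ is absolute (Sakhanenko, 1984).

(K3) We have $\|L_k\|_\infty^2=k+\frac12$ and $\|L_k'\|^2=k(k+1)(k+\frac12)$. The
integral $\int(1-x^2)L_k'L_l'$ equals $k(k+1)$ for $k=l$ and zero otherwise. The
$L_k$ are uniformly bounded on compact subsets of $(-1,1)$ (Szeg\H o, 1959).
Hence a polynomial $p$ of degree less than $K$ satisfies
$\|p\|_\infty\le K\|p\|$ and $\int(1-x^2)p'^2\le K^2\|p\|^2$.

\step1 {\it One Gaussian block.} Let $S_t(y)=(1-t^2/|y|^2)_+\,y$, $S_t(0)=0$.
The radial profile $(r-t^2/r)_+$ is at most $r$ and is $2$-Lipschitz in each of
$r,t$. One obtains
\[
\begin{gathered}
|S_t(y)-S_{t'}(y')|\le2|y-y'|+2|t-t'|,\\
|S_t(y)-y|\le t,\qquad |S_t(y)|\le2(|y|-t)_+ .
\end{gathered}\tag{4.1}
\]

\hd{Lemma 1.} {\it Let $Y\sim N(\theta,\Id)$ in dimension $d\ge2$, and let
$S=S_{\sqrt{d-1}}$. For $0\le\lambda<1/2$,}
\[
\bE\exp\Big(\frac\lambda2|S(Y)-\theta|^2\Big)\le
\frac1{1-2\lambda}\,\bE\exp\Big(\frac\lambda2\min_{h\ge0}|hY-\theta|^2\Big).
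\]

{\bf Proof.} Condition on the direction $Y/|Y|$. Put
$\alpha=\langle\theta,Y\rangle/|Y|$ and $t=\sqrt{d-1}$. The minimum on the right
equals $|\theta|^2-\alpha_+^2$, which depends only on the direction. The
conditional density of $r=|Y|$ is proportional to $e^{-V(r)}$, where
\[
V(r)=\tfrac12(r-\alpha)^2-t^2\log r+{\rm const},\quad
V'(r)=r-\frac{t^2}r-\alpha,\quad V''(r)=1+\frac{t^2}{r^2}.
\]
Choose the constant so that $\min V=V(r_0)=0$.

With $\bar r=\max(r,t)$ we have
$|S(Y)-\theta|^2=|\theta|^2-\alpha^2+V'(\bar r)^2$. Let $r_1$ minimize $V$ on
$[t,\infty)$. If $\alpha\ge0$, then $V'(r_1)=0$. If $\alpha<0$, then $r_1=t$ and
$V'(r_1)=-\alpha$. Since $V''\le2$ on $[t,\infty)$, the excess of the loss over the
minimum is
\[
\Lambda=V'(\bar r)^2-V'(r_1)^2=\int_{r_1}^{\bar r}2V'V''
\le4\big(V(\bar r)-V(r_1)\big)\le4V(r).
\]
For the last inequality when $r<t$, note that $V$ decreases on $(0,t]$ if
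$\alpha\ge0$, and that $\bar r=r_1$ if $\alpha<0$.

It remains to use a standard bound for log-concave densities (Fradelizi, Madiman,
Wang, 2016). With $s=1-2\lambda$, convexity gives $sV(r)\ge V(r_0+s(r-r_0))$. So
the conditional mean of $e^{\lambda\Lambda/2}$ is at most
$\int e^{-sV}/\int e^{-V}\le1/s$. \hfill$\Box$

\step2 {\it All Gaussian blocks.} Let $\eta/2\le\lambda\le1/(2+2\eta)$ and
$\lambda'=\lambda/(1+\eta)$. In this step constants depend only on $\eta$.

Let $F_j$ be the minimum, over weights in $[0,1]$ constant on $B_j$, of the part
of $F_\lambda$ indexed by $B_j$. Comparison with $\lambda\to0$ gives
\[
F_j\ge d_j|\theta_{(j)}|^2/(d_j+|\theta_{(j)}|^2). \tag{4.2}
\]
Given a filter $h$, replace it on each block by its first value there. The terms
with $\varphi$ do not increase. The new logarithmic terms of block $j$ sum to at
most $d_j/d_{j-1}$ times the old ones of block $j-1$. As $d_j/d_{j-1}\to1$,
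\[
\sum_jF_j\le(1+\eta)\inf_hF_\lambda(h,\theta)+C. \tag{4.3}
\]

Call block $j$ {\it weak} if $|\theta_{(j)}|^2\le d_j/j$. Let $J_1$ be a
sufficiently large integer such that all blocks $j>J_1$ are weak. For independent
$Y_k\sim N(\theta_k,1)$ put
\[
{\cal T}_j=\big[(1+2/j)\sqrt{d_j},\,(1+4/j)\sqrt{d_j}\,\big],\qquad
\ell_j=\sup_{t\in{\cal T}_j}|S_t(Y_{(j)})-\theta_{(j)}|^2\quad(j\le J_1),
\]
and $\ell_j=|\theta_{(j)}|^2$ for $j>J_1$.

For $t\in{\cal T}_j$ we have $0\le t-\sqrt{d_j-1}\le5\sqrt{d_j}/j$. By (4.1),
$\ell_j\le(1+\eta)|S(Y_{(j)})-\theta_{(j)}|^2+Cd_j/j^2$ for $j\le J_1$. Lemma 1 and
(2.2) then give
\[
\log\bE e^{\lambda'\ell_j/2}\le\lambda F_j/2+C(1+d_j/j^2). \tag{4.4}
\]
If the block is not weak, then $F_j\ge d_j/(j+1)$ by (4.2). So the last term of
(4.4) is at most $\eta\lambda F_j/2$ once $j\ge j_0=j_0(\eta)$. We take
$j_0\ge1/\eta$ and $J_1\ge j_0$.

Now let block $j\ge j_0$ be weak. By (4.2),
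$\lambda'|\theta_{(j)}|^2\le\lambda F_j$, which settles $j>J_1$. For $j\le J_1$ we
have $\bE|Y_{(j)}|\le(1+1/j)\sqrt{d_j}$. By (K1), the event
$\Omega_j=\{|Y_{(j)}|>(1+2/j)\sqrt{d_j}\}$ has probability at most
$p_j=\exp(-d_j/(2j^2))$. The point $S_t(Y_{(j)})$ is zero outside $\Omega_j$ and
always lies on the segment from $0$ to $S(Y_{(j)})$. Convexity, H\"older's
inequality and Lemma 1 give
\[
\bE e^{\lambda'\ell_j/2}\le e^{\lambda'|\theta_{(j)}|^2/2}
+\bE\,1_{\Omega_j}e^{\lambda'|S(Y_{(j)})-\theta_{(j)}|^2/2}
\le e^{\lambda F_j/2}\big(1+Cp_j^{\eta/2}\big).
\]

The series $\sum p_j^{\eta/2}$ converges. Multiply these bounds, using (4.4) for
$j<j_0$, and apply (4.3) and Markov's inequality. With probability at least
$1-e^{-z}/5$,
\[
\sum_j\ell_j\le(1+\eta)^3\big(\inf_hF_\lambda(h,\theta)+2z/\lambda\big)+C. \tag{4.5}
\]

\step3 {\it The grid.} For $i<n$ we have
$\int_{I_i}(p-p(x_i))^2\le(2/n)^2\int_{I_i}p'^2$. Using the supremum norm on $I_n$
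and (K3), we get
\[
\sum_{k<K}\|L_k-L_k^\circ\|^2\le CK^2/n\qquad(K\le\sqrt n). \tag{4.6}
\]

Let $p$ have degree less than $K$, with $K$ now arbitrary. On
$I^*=[x_1,x_{n-1}]$ we have $1-x^2\ge2/n$, so
\[
\int_{I^*}p'^2\le nK^2\|p\|^2/2,\qquad
\int_{I^*}|p'|\le CK\sqrt{\log n}\,\|p\|. \tag{4.7}
\]
Each $x_i$, $1\le i<n$, is an endpoint of a cell $I\subset I^*$, and
$\frac2np(x_i)^2\le\int_Ip^2+\frac4n\int_I|pp'|$. Summing gives
$\|p^\circ\|^2\le C(1+K/\sqrt n)\|p\|^2$. Together with (4.6), this shows that
\[
\|p-p^\circ\|\le C\min(v,\sqrt v)\,\|p\|,\qquad v=K/\sqrt n. \tag{4.8}
\]

For $f\in{\cal F}(\beta,M)$ we have $\sum|c_k|<\infty$, so the Legendre series
converges to $f$ at $x_1,\dots,x_{n-1}$. Apply (4.8) to its dyadic pieces:
\[
\|f-f^\circ\|\le\frac C{\sqrt n}+C\sum_{l\ge0}\min(v_l,\sqrt{v_l})\sqrt{\rho(2^l)},
\qquad v_l=\frac{2^l}{\sqrt n}. \tag{4.9}
\]
This is always $O(n^{-1/4})$, and it is $O(n^{-1/2})$ if $\beta>1$.

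Under $(\gamma1)$ there is $\beta'\in(1/2,1)$ with
$\rho(N')\le C(N/N')^{2\beta'}\rho(N)$ for $N'\ge N\ge1$. A minimizer $N^0$ in
$A(n)$ satisfies $N^0\to\infty$ and $N^0=o(\sqrt n)$. Splitting (4.9) at $2^l=N^0$
bounds it by
\[
Cn^{-1/2}(N^0)^{1-\beta'}+C\big(\rho(N^0)N^0/\sqrt n\big)^{1/2}=o\big(\sqrt{A(n)}\big).
\]
The last assertion of Theorem 1 is proved.

For $v\in\mathbb R^{n-1}$ let $\Gamma v$ be the coefficient sequence of
$\sqrt{n/2}\sum_{i<n}v_i1_{I_i}$. Then $\Gamma$ is an isometry into $\ell_2$. Let
$\Gamma_K$ give its first $K\le\sqrt n$ coordinates. The matrix
$\Sigma=\Id-\Gamma_K\Gamma_K^*$ is non-negative. Its $k$-th diagonal entry is the
squared distance from $L_k$ to these step functions. By (4.6),
\[
{\rm tr}\,\Sigma\le CK^2/n. \tag{4.10}
\]
Let $\bar p_i$ be the mean over $I_i$ of a polynomial of degree less than $K$ and
norm one. By (K3) and (4.7),
$|\bar p_{n-1}|+\sum_{i\le n-2}|\bar p_{i+1}-\bar p_i|\le CK\sqrt{\log n}$. Sum by
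parts in $\sqrt{2/n}\sum v_i\bar p_i$ and maximize over $p$ to get
\[
|\Gamma_Kv|\le CK\sqrt{\frac{\log n}n}\,\max_l\Big|\sum_{i\le l}v_i\Big|. \tag{4.11}
\]

\step4 {\it Clipping and the variance.} By $(Rq)$ and $|f|\le M$, we have
$\bE(\bar y_i-y_i)^2\le Cn^{-4}$. Let $\zeta_i$ be $\bar y_i$ centered and scaled to
unit variance. Then $|\zeta_i|\le CT$ and
$|\bar y_i-f(x_i)-\sigma\zeta_i|\le CTn^{-2}$. Since
$\hat c/\ve=\Gamma\bar y/\sigma$,
\[
\hat c/\ve=\theta+\Gamma\zeta+\Delta,\qquad|\Delta|\le\|f-f^\circ\|/\ve+1. \tag{4.12}
\]
We have $\bE|(\Gamma\zeta)_{(j)}|^2\le d_j$. By (K1), with probability at least
$1-e^{-z}/5$,
\[
|(\Gamma\zeta)_{(j)}|\le\sqrt{d_j}+s\quad\mbox{for all }j\le J,\qquad
s=CT\sqrt{z+\log n}. \tag{4.13}
\]

Let $p$ be the partial sum of $f$ of degree $\lfloor n^{1/4}\rfloor$. By (4.8) and
(4.9), $\|(f-p)^\circ\|\le Cn^{-1/8}$. With (4.7) this gives
$n^{-1}\sum_{i=2}^{n-1}(f(x_i)-f(x_{i-1}))^2\le Cn^{-1/4}$. Hence
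$\bE\hat\sigma^2=\sigma^2+O(n^{-1/4})$. As $\hat\sigma^2$ is a mean of $n'$
independent variables in $[0,2T^2]$, Hoeffding's inequality gives
\[
\bP\big(|\hat\sigma/\sigma-1|>1/(4J)\big)\le2e^{-cn/(T^4J^2)}\le e^{-n/T^5}/5.
\]
So for $z\le n/T^5$, with probability at least $1-e^{-z}/5$,
\[
t_j:=(1+3/j)\sqrt{d_j}\,\hat\sigma/\sigma\in{\cal T}_j\quad\mbox{for all }j\le J.
\tag{4.14}
\]
By (2.1), block $j\le J$ of the coefficients of $\hat f/\ve$ is
$S_{t_j}(\hat c_{(j)}/\ve)$.

\step5 {\it Proof of Theorem 1 and Corollary 1.} The condition on $\kappa$ allows
us to fix $\omega$ with
\[
\max\big(\kappa,\,1/(2\beta+1)\big)<\omega<(1-\kappa)/2.
\]
Let $J_1$ be the last $j$ with $d_j\le n^\omega$, and let
$K=d_1+\dots+d_{J_1}=n^{\omega+o(1)}$. For $j>J_1$,
\[
|\theta_{(j)}|^2\le Cnd_j^{-2\beta}\le Cd_j^{1/\omega-2\beta}\le d_j/j^2, \tag{4.15}
\]
so these blocks are weak.

Let $z\le n^\kappa$. Then $s\le\sqrt{d_j}/j$ for $J_1<j\le J$. On the events (4.13)
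and (4.14), it follows that $S_{t_j}((\theta+\Gamma\zeta)_{(j)})=0$ for these $j$.

For the first $K$ coordinates take $G$ from (K2) and an independent standard
Gaussian vector $G'$. Then $Z=\Gamma_KG+\Sigma^{1/2}G'$ is standard Gaussian. By
(K1), (K2), (4.10) and (4.11), with probability at least $1-2e^{-z}/5$,
\[
|\Gamma_K\zeta-Z|\le CTK\sqrt{\frac{\log n}n}\,(z+\log n)
+\frac{CK}{\sqrt n}\sqrt{z+1}=o\big(\sqrt{z+1}\big).
\]
The last estimate is uniform, because $\omega+\kappa/2<1/2$.

Apply Step 2 to $Y=\theta+Z$. The dependence of $t_j$ on the data does no harm,
since $\ell_j$ is a supremum over ${\cal T}_j$. All the events used hold together
with probability at least $1-e^{-z}$. On their intersection, (4.1) gives
\[
\|\hat f-f\|/\ve\le\Big(\sum_j\ell_j\Big)^{1/2}+2|\Delta|+o\big(\sqrt{z+1}\big).
\]
Use (4.5) with $\lambda/(1+\eta)$ in place of $\lambda$, and the monotonicity of
$F_\lambda$. After squaring we get (3.1) with a fixed power of $1+\eta$ in place of
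$1+\eta$. This suffices, as $\eta$ is arbitrary.

For (3.2), first let $z\le n/T^5$. On (4.13) and (4.14), the bounds (4.1) give
\[
|S_{t_j}((\theta+\Gamma\zeta)_{(j)})-\theta_{(j)}|
\le6\min\big(\sqrt{d_j},|\theta_{(j)}|\big)+2s,\qquad j\le J.
\]
For $j>J$ the error is $|\theta_{(j)}|\le\sqrt{d_j}$, by (4.15). The blocks meeting
$[0,N]$ have total length at most $C(N+1)$, so
$\sum_j\min(d_j,|\theta_{(j)}|^2)\le CA(n)/\ve^2$. Also $Js^2\le CT^7z$, and (3.2)
follows from (4.12). If $z>n/T^5$, then (3.2) follows from
$\|\hat f\|^2\le2T^2$. Theorem 1 is proved.

In Corollary 1 we have $\cN\to\infty$, and the last term of (3.1) is $o(A(n))$.
Filters with values $0$ and $1$ give
\[
\inf_hF_\lambda(h,\theta)\le-\lambda^{-1}\log(1-\lambda)\,\cN .
\]
For (a) take $z=(u\cN)^{1-\delta}$. Use (3.1) if $z\le n^\kappa$. Otherwise use
(3.2), where $T^7z=o(u\cN)$ uniformly because $T=n^{o(1)}$.

For (b) note that
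$\Phi(u)=\max_{0<\lambda\le1/2}(\lambda u+\log(1-\lambda))/2$. Apply (3.1) with the
maximizing $\lambda$, small $\eta$, and $z=c\cN$ for any $c<\Phi(u)$. This is
allowed because $\cN=O(n^{1/(2\beta+1)})$ and, for $\beta>1$, we may take
$\kappa>1/(2\beta+1)$.

For (c) take $z=2\log n$, apply the Borel--Cantelli lemma, and let
$\lambda=\eta\to0$.

\step6 {\it Upper bounds on ellipsoids.} Let $h,b,w$ be given by (2.3). Direct
computation gives
\[
\frac{h_k^2}{1-h_k}+b_k=\frac{(1-\lambda h_k^2)b_k}{1-h_k},
\qquad\mbox{hence}\qquad \ve^2w^2\sum_k(1-h_k)b_k=1. \tag{4.16}
\]
At most $Cw^{1/\beta}$ of the $h_k$ are non-zero, and $(1-h_k)b_k\le1$. So
$w\ge cm^\beta$. Next, $h_k\ge1/2$ whenever $a_k\le w/2$, and (2.3) then gives
$w\le Cm^\beta$.

With $y=\lambda h_k^2$, the $k$-th summand of $2X$ is at least
$y/(1-y)+\log(1-y)$. This expression vanishes at $0$ and increases strictly. It
follows that $R\asymp X\asymp m$. Moreover, $X$ is continuous in $\lambda$, and
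$X\le C\lambda m$ for $\lambda\le1/2$. So the last sentence of Theorem 2 follows
from (3.3) and (3.4).

For Sobolev weights write $w=N^\beta/\sqrt P$. Riemann sums in (4.16) give
$N/m\to\nu$, and then (2.5).

For $f\in E(a)$, (4.16) gives
$\sum\varphi(h_k)^2\theta_k^2\le(\ve w)^{-2}=\sum(1-h_k)b_k$. Therefore
\[
0\le F_\lambda(h,\theta)\le R-2X/\lambda. \tag{4.17}
\]
By (K3) and $\beta>1$, $E(a)\subset{\cal F}(\beta,M')$ with $M'$ depending only on
$\beta,M$. For $\lambda\le1/2$, (3.1) and (4.17) give (3.4). For $\lambda>1/2$, use
(3.1) with parameter $1/2$, together with
\[
F_{1/2}(h,\theta)+4X\le2\lambda(R-2X/\lambda)+4X=2\lambda R.
\]

Now let the errors be Gaussian. Apply any filter $h$ to the unclipped coefficients
$\ve\Gamma y/\sigma$. In units of $\ve$, their bias has bounded norm by Step 3, and
their noise is Gaussian with covariance at most $\Id$. By Jensen's inequality,
the exponential moment in (2.2) does not decrease when the covariance is
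completed to $\Id$. Markov's inequality gives
\[
\sqrt{\cR^*(a,z)}/\ve\le
\Big(\sup_{f\in E(a)}F_\lambda(h,\theta)+2z/\lambda\Big)^{1/2}+C. \tag{4.18}
\]
In particular, for $z=O(m)$,
\[
\cR^*(a,z)\le\ve^2\big(R+2(z-X)/\lambda+o(m)\big). \tag{4.19}
\]

\step7 {\it Change of measure.} In Steps 7--9 the errors are Gaussian. Restrict
$f$ to polynomials of degree less than $K=O(m)=o(\sqrt n)$. By (4.8) and (K3),
$\frac2n\sum_{i\le n}f(x_i)^2\le(1+\delta_n)^2\|f\|^2$ with $\delta_n\to0$.

For the lower bounds rescale the parameter to $\theta_k=(1+\delta_n)c_k/\ve$. Then
$(f(x_i)/\sigma)_i=H\theta$ for a matrix $H$ of norm at most one. If
$Y\sim N(\theta,\Id)$ and $G$ is an independent standard Gaussian vector, then
$HY+(\Id-HH^*)^{1/2}G$ has the law of $y/\sigma$. Thus each $\tilde f$ yields a
randomized estimator $\tilde\theta(Y)\in\mathbb R^K$ with
$|\tilde\theta-\theta|\le(1+\delta_n)\|\tilde f-f\|/\ve$.

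A {\it configuration} is a family of triples $(r_k,\alpha_k,b_k)$, $k<K$, with
$r_k\ge1$ and $\alpha_k,b_k\ge0$, where $b_k>0$ unless $\alpha_k=0$. It defines a
joint law $\bQ$ by
\[
Y_k=r_kU_k,\qquad\theta_k=\alpha_kU_k+\sqrt{b_k}\,U_k',
\]
with independent standard normal $U_k,U_k'$. Write $\alpha U=(\alpha_kU_k)_k$. The
{\it budget} of the configuration for $a$ is $\ve^2\sum a_k^2(\alpha_k^2+b_k)$. Its
{\it cost} is $\sum D(r_k,\alpha_k,b_k)$, where
\[
D(r,\alpha,b)=\frac12\Big((r-\alpha)^2+b-1-\log\frac{r^2b}{\alpha^2+b}\Big).
\]
When $\alpha=b=0$ we read $b/(\alpha^2+b)$ as $1$.

\hd{Lemma 2.} {\it Let the triples be bounded uniformly in $k,n$. Suppose that, for
a fixed $\delta>0$, the budget is at most $1-\delta$ and the cost is at most
$z-\delta m$. If $0\le v=O(m)$ and $\bQ(|\tilde\theta-\alpha U|^2\ge v)\ge1/3$, then}
\[
\cR(\tilde f,a,z)\ge\ve^2\Big(\sum_kb_k+v-o(m)\Big).
\]

{\bf Proof.} Let $\bP$ be the joint law in which $\theta$ has its $\bQ$-marginal and
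$Y\sim N(\theta,\Id)$ given $\theta$. Under $\bQ$, the conditional variance of $Y_k$
given $\theta_k$ is $r_k^2b_k/(\alpha_k^2+b_k)$. Hence
\[
\log\frac{d\bQ}{d\bP}=\frac12\sum_k\Big((Y_k-\theta_k)^2-V_k^2
-\log\frac{r_k^2b_k}{\alpha_k^2+b_k}\Big),
\]
where $V_k$ is the standardized residual of $Y_k$ given $\theta_k$ under $\bQ$. The
$\bQ$-mean of this sum is the cost, and its variance is $O(m)$. Likewise
$\ve^2\sum a_k^2\theta_k^2$ has the budget as its mean, and variance $O(1/m)$.

Given $Y$ and the randomization, the vector $e=\tilde\theta-\alpha U$ is fixed. The
loss $|\tilde\theta-\theta|^2$ has conditional mean $|e|^2+\sum b_k$ and conditional
variance at most $C(m+|e|^2)$. By Chebyshev's inequality, it is within
$m^{-1/4}(m+|e|^2)$ of that mean with probability $1-o(1)$.

So with $\bQ$-probability at least $1/4$,
\[
\ve^2\sum a_k^2\theta_k^2\le1,\quad
|\tilde\theta-\theta|^2>\sum b_k+v-Cm^{3/4},\quad
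\log\frac{d\bQ}{d\bP}\le z-\frac{\delta m}2.
\]
This event has $\bP$-probability at least $\frac14e^{-z+\delta m/2}>e^{-z}$. Thus, for
some $\theta$ satisfying the first inequality, the second has probability greater
than $e^{-z}$. The corresponding $f$ belongs to $E(a)$. \hfill$\Box$

\medskip
The {\it canonical configuration} of $(\lambda,a)$ is given by (2.3) and
\[
r_k=(1-h_k)^{-1/2},\qquad \alpha_k=h_kr_k=r_k-1/r_k,\qquad
b_k=h_k/(1-\lambda h_k).
\]
Its budget is $1$. By (4.16), $\alpha_k^2+b_k=r_k^2b_k(1-\lambda h_k^2)$. Also
$(r_k-\alpha_k)^2+b_k-1=\lambda h_kb_k$. So its cost is $X$.

To {\it trim at $\delta$} means to replace the triples with $k<\delta m$ by
$(1,0,0)$. For small $\delta$ these indices have $h_k>1/2$. Trimming therefore
lowers the budget by at least $c\delta^{2\beta+1}$ and the cost by at least
$c\delta m$. It lowers $\sum b_k$ by at most $C\delta m$. The remaining triples are
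bounded, since $1-h_k\ge c\delta^\beta$ for $k\ge\delta m$.

Lemma 2 with $v=0$ gives $\cR^*(a,X+o(m))\ge\ve^2(R-C\delta m-o(m))$. Let
$\delta\to0$ and use (4.19). This proves (3.3) and Theorem 2.

\step8 {\it Proof of Theorem 3.} The function $\bar X$ is continuous on $(0,1)$ and
tends to infinity as $\lambda\to1$. Indeed, $\nu\ge P^{1/(2\beta+1)}$, and at
$\lambda=1$ we have $1-h(t)\sim2t^{2\beta}$ as $t\to0$, so Fatou's lemma applies to
(2.5). Fix $\lambda>1/2$ with $\bar X(\lambda)=\tau$. Then $z=\tau m=X+o(m)$. Fix also
$\mu\in(0,1)$ with $\mu^2>1/(2\lambda)$.

We construct two configurations that give $Y$ the same law but call for different
estimates. We may assume $\eta$ is small. Let $N\asymp m$ be the number of non-zero
$h_k$, and let $K=\lceil(1+\eta)N\rceil$. Let $h_*<\min(\eta,1/4)$ be a small positive
constant. The constants $C$ below do not depend on $h_*$, and $n\to\infty$ with
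$h_*$ fixed.

For $k<K$ put
\[
h_k'=\max(h_k,h_*),\qquad a_k'=\chi\min\big(a_k,w\varphi(h_*)\big),
\]
and for $k\ge K$ put $h_k'=0$, $a_k'=\chi a_k$. Here, with
$b_k'=h_k'/(1-\lambda h_k')$,
\[
\chi^2=\sum(1-h_k)b_k\Big/\sum(1-h_k')b_k'=1+O(h_*).
\]
The sequence $a'$ is non-decreasing, and $|a_k'/a_k-1|\le C\eta$. By (4.16), $h'$
and $w'=\chi w$ solve (2.3) for $a'$.

Let $(r_k,\alpha_k,b_k)$ and $(r_k',\alpha_k',b_k')$ be the canonical configurations
of $a$ and $a'$. Consider
\[
{\cal C}_1=(r_k',\alpha_k,b_k)_{k<K}\ \mbox{ for }a,\qquad
{\cal C}_2=(r_k',\alpha_k',b_k')_{k<K}\ \mbox{ for }a'.
\]
Both have budget $1$. Denote their costs by $X_1,X_2$, and put
$\Xi=\sum(\alpha_k'-\alpha_k)^2$. Only indices with $h_k<h_*$ have been changed, so
\[
\eta h_*^2N\le\Xi\le Ch_*^2m,\qquad|X_2-X|\le Ch_*^2m.
\]

Let $g(r)=r-1/r$. Then $\partial D/\partial r=g(r)-\alpha$. If $r_k\ne r_k'$, then
$g'\ge2-h_*$ on $[r_k,r_k']$. Since $g(r_k)=\alpha_k$ and $g(r_k')=\alpha_k'$, for small
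$h_*$ we get
\[
0\le X_1-X=\sum_k\int_{r_k}^{r_k'}(g(r)-\alpha_k)\,dr
\le\frac\Xi{2(2-h_*)}\le\frac\lambda2\mu^2\Xi. \tag{4.20}
\]
This is where $\lambda>1/2$ is used.

Next we bring both costs below $z$. The set
${\cal K}=\{k:1/4\le h_k\le1/2\}$ has $|{\cal K}|\asymp m$ elements. On it both
configurations coincide with the canonical one for $a$. In ${\cal C}_i$, for
$k\in{\cal K}$, replace $(\alpha_k^2,b_k)$ by $(\alpha_k^2+\gamma_i,b_k-\gamma_i)$, where
\[
\gamma_i=\frac{2(X_i-z)}{\lambda|{\cal K}|}+h_*^3=O(h_*^2).
\]
The budget is unchanged. The derivative of $D$ along this change, at $\gamma_i=0$, is
$(1/b_k-r_k/\alpha_k)/2=-\lambda/2$, and the second derivative is bounded. So the new
cost is $z-\lambda h_*^3|{\cal K}|/2+O(h_*^4m)\le z$ for small $h_*$.

Finally trim both configurations at $\delta=h_*^3$. They now satisfy the conditions
of Lemma 2 on boundedness, budget and cost. Mark their entries by superscripts
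$(1),(2)$. Put
\[
R_1=R+2(z-X)/\lambda,\qquad R_2=\sum b_k'+2(z-X_2)/\lambda.
\]
Both are $O(m)$. By (4.19), $\cR^*(a,z)\le\ve^2(R_1+o(m))$ and
$\cR^*(a',z)\le\ve^2(R_2+o(m))$. By (4.20),
\[
\sum b_k^{(1)}\ge R_1-\mu^2\Xi-Ch_*^3m,\qquad
\sum b_k^{(2)}\ge R_2-Ch_*^3m. \tag{4.21}
\]

The two configurations have the same first components, so $(U,\tilde\theta)$ has the
same law under both. With probability tending to one,
$|\alpha^{(1)}U-\alpha^{(2)}U|^2\ge\Xi-o(m)$. Let $\mu'=(1-\mu)/3$. Since
$\mu+2\mu'<1$, the triangle inequality shows that one of the events
\[
|\tilde\theta-\alpha^{(1)}U|\ge(\mu+\mu')\sqrt\Xi,\qquad
|\tilde\theta-\alpha^{(2)}U|\ge\mu'\sqrt\Xi
\]
has probability at least $1/3$. Take $h_*$ so small that
$\mu'^2\Xi-Ch_*^3m\ge2cm$ for some $c>0$. By Lemma 2 and (4.21), for large $n$ every
estimator satisfies
\[
\cR(\tilde f,a,z)\ge\ve^2(R_1+cm)\quad\mbox{or}\quad
\cR(\tilde f,a',z)\ge\ve^2(R_2+cm). \tag{4.22}
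\]

It remains to remove the dependence of $a'$ on $n$. Choose large sample sizes
$n_1<n_2<\dots$, and index the corresponding quantities by $l$. Choose them so that
$\chi_l\to\chi_\infty$, $K_{l-1}=o(m_l)$ and $w_{l+1}\varphi(h_*)\ge a_{K_l}$. With
$K_0=0$ define
\[
a_k''=\chi_\infty\min\big(a_k,w_l\varphi(h_*)\big),\qquad K_{l-1}\le k<K_l.
\]
This sequence is non-decreasing, and $|a_k''/a_k-1|\le C\eta$.

Let $n=n_l$. For $k<K$ we have $a_k''\le(1+o(1))a_k'$. So the budget condition, and
with it (4.22), holds for $a''$ in place of $a'$. Now replace the first $K_{l-1}$
entries of $h'$ by $1$. The new filter $h''$ satisfies
$\varphi(h_k'')\le(1+o(1))a_k''/w'$ for all $k$, and its logarithmic terms differ from
those of $h'$ by $o(m)$ in total. By (4.18), $\cR^*(a'',z)\le\ve^2(R_2+o(m))$. As
$\eta$ was arbitrary, Theorem 3 follows.

\step9 {\it Proof of Theorem 4.} Use (4.18) with $\lambda=1$ and
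$\varphi(h_k)=\min(1,a_k/m^\beta)$. Then $1-h_k^2\ge\varphi(h_k)^2$, so on $E(a)$
\[
F_1(h,\theta)\le m+2\sum_{a_k<m^\beta}\log(m^\beta/a_k)\le Cm.
\]
This is the upper bound.

For the lower bound put $t=(P/(6\tau))^{1/(2\beta)}$ and $K=\lfloor tm\rfloor$. Take all
triples equal to $(1,\alpha,1)$, where $\alpha>1$ solves
\[
t\big((\alpha-1)^2+\log(1+\alpha^2)\big)=2(\tau-1).
\]
The cost is at most $(\tau-1)m$. Since $\alpha^2\sim2\tau/t$ as $\tau\to\infty$, the
budget is at most $t^{2\beta+1}(1+\alpha^2)/P\le1/2$ for large $\tau$.

Under $\bQ$ the vector $Y$ has the law it has at $f=0$. Hence
$|\tilde\theta|^2/m\to0$ and $|\tilde\theta-\alpha U|^2/m\to t\alpha^2$ in probability. By
Lemma 2, the lower limit in Theorem 4 is at least
\[
t(1+\alpha^2)=2(\tau-1)+t\big(2\alpha-\log(1+\alpha^2)\big)\ge2(\tau-1)+t\alpha .
\]
As $t\alpha\sim\sqrt{2\tau t}\asymp\tau^{1/2-1/(4\beta)}$, the proof is complete.

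\hd{Remark.} For $1/2<\beta<1$ no estimator satisfies (3.4) under $(Rq)$ alone. Take
Sobolev weights, errors with density $e^{-|t|}/2$, and $z\asymp m$. Let
$f_1=H((1+x)/2)^l$, with $H>0$ and an integer $l\le n$.

Integration gives $\|f_1\|^2=2H^2/(2l+1)$ and $\int(1-x^2)f_1'^2=l\|f_1\|^2/2$. By (K3)
and H\"older's inequality, $\sum(k+1)^{2\beta}c_k^2\le(l+1)^\beta\|f_1\|^2$. Choose $H$ so
that $\|f_1\|^2=P(l+1)^{-\beta}$. Then $f_1\in E(a)$.

The likelihood ratio of $f_1$ to $0$ is at least $\exp(-\sum f_1(x_i))$, and
\[
\sum f_1(x_i)\le H(1+n/l)\le Cnl^{-(1+\beta)/2}.
\]
This is at most $z/2$ for some $l\asymp m^{4\beta/(1+\beta)}=o(m^2)$. Every test between
$0$ and $f_1$ then has an error probability of at least $e^{-z/2}/2>e^{-z}$. So
$\cR^*(a,z)\ge\|f_1\|^2/4$, which is of larger order than $\ve^2m$.

\section{Confidence balls.}

Theorem 2 identifies the smallest confidence balls of non-random radius. Take Sobolev
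weights with $\beta>1$, and let $0<\lambda\le1/2$ and $\eta>0$. Under $(Rq)$, for large
$n$,
\[
\inf_{f\in E(a)}\bP\Big(\|\hat f-f\|^2\le(1+\eta)\,\bar R(\lambda)
\Big(\frac{2\sigma^2}n\Big)^{2\beta/(2\beta+1)}\Big)\ge1-e^{-\bar X(\lambda)m}. \tag{5.1}
\]
For Gaussian errors, (5.1) with $1-\eta$ in place of $1+\eta$ fails for every choice of
center. The radius depends on $\beta,P,\sigma$ and the confidence level, whereas the
center depends on none of them.

For $\beta=2$ and $P=1$, numerical integration of (2.5) gives $\bar R(0)\approx1.00$,
$\bar R(1/2)\approx1.69$ and $\bar X(1/2)\approx0.103$. Thus $\hat f$ is an optimal center
for squared radii up to about $1.69$ times Pinsker's bound. Above the critical level,
Theorem 3 shows that some loss is unavoidable, and (3.4) bounds the loss of $\hat f$ by
the factor $2\lambda<2$. The best possible factor in that range is not determined here.

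\bigskip
\noindent{\bf References}

\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bellec P.C. Optimal bounds for aggregation of affine estimators.
{\it Ann. Statist.}, 2018, v. 46, 30--59.

Bellec P.C., Yang D. The cost-free nature of optimally tuning Tikhonov regularizers and
other ordered smoothers. arXiv:1905.12517, 2019.

Birg\'e L., Massart P. Gaussian model selection. {\it J. Eur. Math. Soc.}, 2001, v. 3,
203--268.

Boucheron S., Lugosi G., Massart P. {\it Concentration Inequalities.} Oxford University
Press, 2013.

Brown L.D., Low M.G. A constrained risk inequality with applications to nonparametric
functional estimation. {\it Ann. Statist.}, 1996, v. 24, 2524--2535.

Brown L.D., Zhao L.H. A geometrical explanation of Stein shrinkage.
{\it Statist. Sci.}, 2012, v. 27, 24--30.

Cavalier L., Tsybakov A.B. Penalized blockwise Stein's method, monotone oracles and sharp
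adaptive estimation. {\it Math. Methods Statist.}, 2001, v. 10, 247--282.

Efroimovich S.Yu., Pinsker M.S. A learning algorithm for nonparametric filtering.
{\it Automat. Remote Control}, 1984, v. 45, 1434--1440.

Esposito A.R. Minimax quantile bounds via information measures. arXiv:2608.20857, 2026.

Fradelizi M., Madiman M., Wang L. Optimal concentration of information content for
log-concave densities. In: {\it High Dimensional Probability VII}, 2016, 45--60.

Gasser T., M\"uller H.-G. Kernel estimation of regression functions.
{\it Lecture Notes in Math.}, 1979, v. 757, 23--68.

Golubev G.K., Nussbaum M. Adaptive spline estimates for nonparametric regression models.
{\it Theory Probab. Appl.}, 1992, v. 37, 521--529.

Kneip A. Ordered linear smoothers. {\it Ann. Statist.}, 1994, v. 22, 835--866.

Lepski O.V. On a problem of adaptive estimation in Gaussian white noise.
{\it Theory Probab. Appl.}, 1990, v. 35, 454--466.

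Ma T., Verchand K.A., Samworth R.J. High-probability minimax lower bounds.
arXiv:2406.13447, 2024.

Merhav N. Lower bounds on exponential moments of the quadratic error in parameter
estimation. {\it IEEE Trans. Inform. Theory}, 2018, v. 64, 7636--7648.

Ostrovsky E., Zelikov Y. Adaptive optimal nonparametric regression and density estimation
based on Fourier--Legendre expansion. arXiv:0706.0881, 2007.

Pinsker M.S. Optimal filtering of square-integrable signals in Gaussian noise.
{\it Problems Inform. Transmission}, 1980, v. 16, 120--133.

Puhalskii A., Spokoiny V. On large-deviation efficiency in statistical inference.
{\it Bernoulli}, 1998, v. 4, 203--272.

Rice J. Bandwidth choice for nonparametric regression. {\it Ann. Statist.}, 1984, v. 12,
1215--1230.

Sakhanenko A.I. Rate of convergence in the invariance principle for non-identically
distributed variables with exponential moments (in Russian).
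{\it Trudy Inst. Mat. (Novosibirsk)}, 1984, v. 3, 4--49.

Shannon C.E. Probability of error for optimal codes in a Gaussian channel.
{\it Bell System Tech. J.}, 1959, v. 38, 611--656.

Swannack C.H., Erez U., Wornell G.W. Geometric relationships between Gaussian and
modulo-lattice error exponents. arXiv:1308.1609, 2013.

Szeg\H o G. {\it Orthogonal Polynomials.} Amer. Math. Soc. Colloq. Publ., v. 23, 1959.

\end{document}
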